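\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{numberedproof}[lemma]{Proof}
\newenvironment{pfof}[1]
  {\begin{numberedproof}[for #1]}{\hfill$\Box$\end{numberedproof}}

\newcommand{\ct}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ieq}{\mathrel{\dot{\simeq}}}
\newcommand{\topic}[1]{\smallskip\emph{#1}.}

\begin{document}

\title[Short proofs for node-and-choice games]{Short Proofs for the Category of
Node-and-Choice Extensive-Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Streufert introduced the category \ct{NCG} of node-and-choice games. These are
extensive-form games in which each node has finitely many predecessors and
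information sets do not share choices. This paper gives short, self-contained
proofs of all five theorems of that work, with the original definitions and no
added hypotheses: \ct{NCG} is a category; discarding utilities is a functor; a
morphism is an isomorphism iff its component maps are bijections; every game is
isomorphic to a choice-sequence game; and every game with no-absentmindedness
is isomorphic to a choice-set game. The main step is to send each play to the
down-closure of its image. One argument then composes all morphisms, including
those that move the root or fail to preserve the ends of plays.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A question about foundations}

When do two extensive-form games, written in different notations, describe the
same situation? Streufert answers that they do when they are isomorphic in a
category \ct{NCG}. The answer is built in three papers: Streufert 2018 (``SP'')
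treats trees and choices, Streufert 2020a (``SF'') adds players, and Streufert
2020b (``SG'') adds utilities.

The last step meets a real obstacle. Utilities are attached to plays, but a
morphism need not send plays to plays. It may send the root to a later node,
and it may send the end of a play to a node where the target game continues.
The utility transformations are therefore defined on only some of the
utilities, and it is not evident that they compose. SG overcomes this by a long
analysis of stages and of finite and infinite plays, which draws on SP. The
question here is how much of that analysis is needed. It turns out that one
elementary lemma about chains is enough.

\subsection{Summary and motivation}

SG contains five theorems. The central ones say that \ct{NCG} is a category and
identify its isomorphisms, and the others build on these. All five are proved
here at full strength (Table~\ref{tab}). The sets of nodes, choices, and
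players may have any cardinality, and plays may be infinite. No result of SP,
SF, or SG is assumed. The results are Streufert's, and the contribution lies in
the proofs, which rest on three observations.

\begin{table}[h]
\small
\begin{tabular}{lll}
Here & In SG & Main supports of the proof in SG \\ \hline
Theorem \ref{cat} & Theorem 3.1 & SG Lemmas A.1, A.7, A.9--A.11, D.2 \\
Theorem \ref{fun} & Theorem 3.2 & direct verification \\
Theorem \ref{iso} & Theorem 3.4, Corollary 3.5
  & SG Lemmas D.1, D.6, D.7; SF Theorem 2.4 \\
Theorem \ref{seq} & Theorem 4.5 & SG Lemma D.11; SF Theorem 3.2 \\
Theorem \ref{set} & Theorem 4.8 & SG Lemma D.11; SF Theorem 4.2 \\[1mm]
\end{tabular}
\caption{The five theorems.}\label{tab}
\end{table}

\topic{Transforming plays} SG transforms a play by taking its image and
prefixing the predecessors of the image of the root. The result is just the
down-closure of the image. It is a play exactly when no node lies strictly
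beyond the whole image. In these terms, composition needs only the fact that
morphisms preserve strict precedence (Proposition~\ref{plays}). This replaces
the twenty parts of SG Lemma A.1, the fifteen parts of SG Lemma A.7, and the
calculations in SG Lemmas A.9--A.11.

\topic{Comparing morphisms} A morphism's utility transformations are determined
by its other components (Lemma~\ref{unique}). So equations between morphisms
can be checked without looking at utilities. This disposes of the unit laws,
associativity, and the verification of inverses.

\topic{Changing styles} Any injective renaming of nodes gives an isomorphic
game. The two style theorems thus reduce to asking whether a node is determined
by the sequence, or by the set, of choices leading to it. The sequence always
determines it. The set does so for all nodes iff the game has
no-absentmindedness (Proposition~\ref{range}).

\smallskip
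The paper also recovers the invariance of no-absentmindedness,
perfect-information, and pure-strategy Nash-equilibrium under isomorphisms. It
does not revisit SG's results on subgames or on strict inclusions between
subcategories.

\topic{Related literature} SG contains the only earlier proofs for \ct{NCG}
known to the present author. The closest later work is Streufert 2021 (revised
2026), which develops a different category, \ct{Gm}. Its morphisms are node
maps which carry no separate utility transformations, and this anticipates the
second observation above. But its transformation of plays is defined only for
end-preserving morphisms, so the partial domains of \ct{NCG} do not arise
there. Similarly, Duzi, Szeptycki, and Tholen 2024 treats infinite runs as a
functor, for maps which preserve the root.

Several other ingredients have earlier sources. Down-sets, and the action of
monotone maps on them, are standard in order theory (for down-sets see Davey
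and Priestley 2002). SG itself meets the down-closure within its case analysis
(Lemma A.7(l), and the proof of Lemma A.7(k)), though it does not use it to
compose morphisms. The isomorphism criterion for forms is SF Theorem 2.4, and
renaming nodes is the usual transport of structure. The choice-sequence style
is that of Osborne and Rubinstein 1994, and its equivalence with the abstract
style goes back to Kline and Luckraz 2016. The choice-set style, and its link
to no-absentmindedness through the injectivity of the map to sets of past
choices, are due to Streufert 2015 and 2019.

\subsection{Organization}

Section~\ref{s2} defines trees and forms and states the key proposition about
plays. Section~\ref{s3} treats the category and its isomorphisms, and
Section~\ref{s4} treats the two styles. Proofs not given in the text are in
Appendix~\ref{aA} (trees), Appendix~\ref{aB} (forms), and Appendix~\ref{aC}
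(games).

\section{Preliminaries}\label{s2}

\subsection{Conventions}

A function comes with its domain and codomain, and $\bar f(A)$ is the image of
a set $A$ under $f$. Anything derived from a primed object carries a prime. The
definitions below are those of SG, in condensed notation.

\subsection{The category \ct{Tree}}

A \emph{tree} is a pair $(T,p)$ with a \emph{root} $t^o\in T$ such that
\begin{itemize}
\item[{[T1]}] $p$ is a nonempty function from $T\setminus\{t^o\}$ onto a set
  $X\subseteq T$, and
\item[{[T2]}] each $t\in T$ satisfies $p^m(t)=t^o$ for some $m\ge 0$.
\end{itemize}
The members of $T$ are \emph{nodes}, and those of $X$ are \emph{decision
nodes}. Since $p(t^o)$ is undefined, the $m$ in [T2] is unique. It is the
\emph{stage} $k(t)$. Write $s\preccurlyeq t$ if $s=p^m(t)$ for some $m\ge0$,
and $s\prec t$ if this holds for some $m\geq1$. Because $p$ lowers the stage by
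one, $\preccurlyeq$ is a partial order with strict part $\prec$. The decision
nodes are the nodes that strictly precede some node.

Let $P(t)=\{s\mid s\prec t\}$. For $A\subseteq T$, the \emph{down-closure}
$\dn A$ is the set of nodes that weakly precede some member of $A$. Note that
$\dn\{t\}=\{t,p(t),\dots,t^o\}$ is a finite chain. A \emph{play} is a maximal
chain, and $\ZZ$ is the collection of plays.

A \emph{tree morphism} is a triple $\theta=[(T,p),(T',p'),\tau]$ in which
$\tau:T\to T'$ sends nonroot nodes to nonroot nodes and satisfies
$p'(\tau(t))=\tau(p(t))$ for $t\ne t^o$. Morphisms are composed by composing
their node maps. By iterating the defining equation,
\begin{equation}\label{mono}
s\prec t\quad\text{implies}\quad\tau(s)\prec'\tau(t).
\end{equation}
A play $Z$ is \emph{end-preserved} if it is infinite, or if it is finite and
$\tau(\max Z)\notin X'$. The collection of end-preserved plays is $\ZZ^\theta$.
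Finally, for $A\subseteq T$, put
\[
\tau_*A=\dn\bar\tau(A).
\]

\begin{proposition}\label{plays}
Let $\theta=[(T,p),(T',p'),\tau]$ and $\theta'=[(T',p'),(T'',p''),\tau']$ be
tree morphisms, and let $Z\in\ZZ$.
\begin{itemize}
\item[(a)] $\tau_*Z=P'(\tau(t^o))\cup\bar\tau(Z)$.
\item[(b)] $Z\in\ZZ^\theta$ iff $\tau_*Z\in\ZZ'$.
\item[(c)] $(\tau'\circ\tau)_*Z=\tau'_*\tau_*Z$.
\item[(d)] $Z\in\ZZ^{\theta'\circ\theta}$ iff both $Z\in\ZZ^\theta$ and
  $\tau_*Z\in\ZZ'^{\,\theta'}$.
\end{itemize}
(Proof~\ref{plays-p}.)
\end{proposition}

So $\tau_*$ gives a partial function from plays to plays, with domain
$\ZZ^\theta$, and these partial functions compose as the morphisms
do.\footnote{For an example, let the source have edges $0\to1$ and $0\to2$. Let
the target have these edges and also $r\to0$ and $2\to3$, and let $\tau$ be the
inclusion. Then $\tau_*\{0,1\}=\{r,0,1\}$ is a play, while
$\tau_*\{0,2\}=\{r,0,2\}$ is not.}

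\subsection{The category \ct{NCF}}

A \emph{form} is a tuple $\Phi=(I,T,(C_i)_{i\in I},\otimes)$. Here $I$ is a set
of \emph{players}, the $C_i$ are pairwise disjoint sets of \emph{choices} with
union $C$, and the following hold for some $t^o\in T$.
\begin{itemize}
\item[{[P1]}] $\otimes$ is a bijection from a subset of $T\times C$ onto
  $T\setminus\{t^o\}$. Its inverse is written $t\mapsto(p(t),q(t))$.
\item[{[P2]}] $(T,p)$ is a tree.
\item[{[P3]}] The sets $H_c=\{t\mid t\otimes c\text{ is defined}\}$, for
  $c\in C$, are nonempty, and any two are equal or disjoint.
\item[{[F3]}] Each set $F(t)=\{c\mid t\otimes c\text{ is defined}\}$ lies
  within some $C_i$.
\end{itemize}
The $H_c$ are the \emph{information sets}, and the choices in $F(t)$ are
\emph{feasible} at $t$. Two nodes $s,t$ in one information set $H$ have the
same feasible choices: if $c\in F(s)$, then $H_c$ meets $H$, so $H_c=H$ and
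$c\in F(t)$.

Let $\sigma(t)=(q(p^{k(t)-\ell}(t)))_{\ell=1}^{k(t)}$ be the sequence of
choices leading to $t$, and let $R(t)$ be the set of its entries. Both are
empty at the root. With $\oplus$ denoting concatenation,
\begin{equation}\label{rec}
\sigma(t\otimes c)=\sigma(t)\oplus(c)\quad\text{and}\quad
R(t\otimes c)=R(t)\cup\{c\}.
\end{equation}
Also, $c\in R(t)$ iff $u\otimes c\preccurlyeq t$ for some $u\in H_c$.

A \emph{form morphism} is a tuple $[\Phi,\Phi',\iota,\tau,\delta]$ such that
\begin{itemize}
\item[{[f1]}] $\iota:I\to I'$, $\tau:T\to T'$, and $\delta:C\to C'$,
\item[{[f2]}] if $t\otimes c$ is defined, then $\tau(t)\otimes'\delta(c)$ is
  defined and equals $\tau(t\otimes c)$, and
\item[{[f3]}] $\bar\delta(C_i)\subseteq C'_{\iota(i)}$ for each $i\in I$.
\end{itemize}
These conditions hold for identity maps and survive componentwise composition,
so forms make up a category \ct{NCF}. By [f2], each form morphism has an
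underlying tree morphism $\theta=[(T,p),(T',p'),\tau]$.

\section{The Category of Games}\label{s3}

\subsection{Objects and arrows}

A \emph{game} $\Gamma$ is a form $\Phi$ together with a real-valued
\emph{utility function} $U_i$ on $\ZZ$ for each $i\in I$. The codomain of $U_i$
is taken to be its range $\bar U_i(\ZZ)$. A \emph{game morphism} is a tuple
$\gamma=[\Gamma,\Gamma',\iota,\tau,\delta,(\beta_i)_{i\in I}]$ such that
\begin{itemize}
\item[{[g1]}] $[\Phi,\Phi',\iota,\tau,\delta]$ is a form morphism,
\end{itemize}
and, for each $i\in I$,
\begin{itemize}
\item[{[g2]}] $\beta_i:\bar U_i(\ZZ^\theta)\to\bar U'_{\iota(i)}(\ZZ')$,
\item[{[g3]}] $\beta_i$ is weakly increasing, and
\item[{[g4]}] $\beta_i(U_i(Z))=U'_{\iota(i)}(P'(\tau(t^o))\cup\bar\tau(Z))$
  for each $Z\in\ZZ^\theta$.
\end{itemize}
By Proposition~\ref{plays}(a), the equation in [g4] can be written as
\[
\beta_i(U_i(Z))=U'_{\iota(i)}(\tau_*Z),
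\]
and it is used in this form from now on.

\begin{lemma}\label{unique}
Two game morphisms are equal if they have the same source, target, $\iota$,
$\tau$, and $\delta$.
\end{lemma}

\begin{proof}
[g2] fixes the domain and codomain of each $\beta_i$, and [g4] fixes its value
at every point of that domain.
\end{proof}

\subsection{The category itself}

\ct{NCG} has games as objects and game morphisms as arrows. The identity at
$\Gamma$ is
\[
\id_\Gamma=[\Gamma,\Gamma,\id_I,\id_T,\id_C,(\id_{\bar U_i(\ZZ)})_{i\in I}].
\]
Given $\gamma$ from $\Gamma$ to $\Gamma'$, and $\gamma'$ from $\Gamma'$ to
$\Gamma''$, the composite is
\[
\gamma'\circ\gamma=[\Gamma,\Gamma'',\iota'\circ\iota,\tau'\circ\tau,
\delta'\circ\delta,(\beta''_i)_{i\in I}],
\]
where $\beta''_i:\bar U_i(\ZZ^{\theta'\circ\theta})\to
\bar U''_{\iota'\circ\iota(i)}(\ZZ'')$ is given by
$\beta''_i(u)=\beta'_{\iota(i)}(\beta_i(u))$.\footnote{SG writes $\beta''_i$ as
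the restriction of $\beta'_{\iota(i)}{*}\beta_i$ to
$\bar U_i(\ZZ^{\theta'\circ\theta})$.} It is part of the next theorem that this
formula makes sense on the stated domain.

\begin{theorem}\label{cat}
Identities and composites are well-defined morphisms, and they make \ct{NCG} a
category. (Proof~\ref{cat-p}.)
\end{theorem}

\begin{theorem}\label{fun}
Discarding each $U_i$ and each $\beta_i$ defines a faithful functor
$\mathsf F$ from \ct{NCG} to \ct{NCF}.
\end{theorem}

\begin{proof}
By [g1], $\mathsf F$ sends morphisms to morphisms. On the components that
remain, the two categories define source, target, identity, and composition by
the same formulas. Faithfulness is Lemma~\ref{unique}.
\end{proof}

\subsection{Isomorphisms}

\begin{theorem}\label{iso}
For a game morphism
$\gamma=[\Gamma,\Gamma',\iota,\tau,\delta,(\beta_i)_{i\in I}]$, the following
are equivalent.
\begin{itemize}
\item[(a)] $\gamma$ is an isomorphism.
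\item[(b)] $\iota$, $\tau$, $\delta$, and all the $\beta_i$ are bijections.
\item[(c)] $\iota$, $\tau$, and $\delta$ are bijections, and all the $\beta_i$
  are strictly increasing.
\end{itemize}
In (b) and (c), the bijectivity of $\iota$, $\tau$, and $\delta$ may be
replaced by the condition that $\mathsf F(\gamma)$ is an \ct{NCF} isomorphism.
When (a)--(c) hold,
\begin{equation}\label{inv}
\gamma^{-1}=[\Gamma',\Gamma,\iota^{-1},\tau^{-1},\delta^{-1},
(\beta^{-1}_{\iota^{-1}(i')})_{i'\in I'}].
\end{equation}
(Proof~\ref{iso-p}.)
\end{theorem}

\subsection{Invariant concepts}

A game has \emph{no-absentmindedness} (Piccione and Rubinstein 1997) if no
information set contains nodes $s\prec t$. It has \emph{perfect-information} if
every information set is a singleton.

A \emph{grand strategy} is a set $S\subseteq C$ which meets $F(t)$ in exactly
one choice for each $t\in X$. A \emph{strategy} of player $i$ is a set
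$S_i\subseteq C_i$ which does so for each $t\in X$ with
$F(t)\subseteq C_i$.\footnote{SG quantifies over information sets rather than
nodes. This is equivalent because $F$ is constant on each information set.}
Since each such $F(t)$ lies within one player's choice set,
$(S\setminus C_i)\cup S_i$ is again a grand strategy. By Lemma~\ref{outcome},
\[
\zeta(S)=\{t\mid R(t)\subseteq S\}
\]
is the unique play along which every choice belongs to $S$. A grand strategy
$S$ is a \emph{Nash-equilibrium} if
$U_i(\zeta(S))\ge U_i(\zeta((S\setminus C_i)\cup S_i))$ for every player $i$
and every strategy $S_i$ of $i$.

\begin{proposition}\label{invariant}
Let $\gamma$ be an isomorphism from $\Gamma$ to $\Gamma'$.
(a)~$\Gamma$ has no-absentmindedness iff $\Gamma'$ does, and likewise for
perfect-information. (b)~A grand strategy $S$ is a Nash-equilibrium of $\Gamma$
iff $\bar\delta(S)$ is one of $\Gamma'$. (Proof~\ref{invariant-p}.)
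\end{proposition}

\section{Full Subcategories for Two Styles}\label{s4}

\subsection{Renaming nodes}

Let $\Gamma$ be a game, and let $\tau$ be an injective function on $T$,
regarded as a bijection onto $T'=\bar\tau(T)$. Define a function $\otimes'$
onto $T'\setminus\{\tau(t^o)\}$ by $\tau(t)\otimes'c=\tau(t\otimes c)$, for
exactly those $(t,c)$ at which $t\otimes c$ is defined. For $Z\in\ZZ$, put
$U'_i(\bar\tau(Z))=U_i(Z)$. Call
\[
\Gamma^\tau=(I,T',(C_i)_{i\in I},\otimes',(U'_i)_{i\in I})
\]
the \emph{renaming} of $\Gamma$ by $\tau$.

\begin{lemma}\label{rename}
(a)~$(I,T',(C_i)_{i\in I},\otimes')$ is a form, and $\bar\tau$ maps $\ZZ$
bijectively onto $\ZZ'$. (b)~$\Gamma^\tau$ is a game.
(c)~$[\Gamma,\Gamma^\tau,\id_I,\tau,\id_C,(\id_{\bar U_i(\ZZ)})_{i\in I}]$ is
an isomorphism.
\end{lemma}

\begin{proof}
By construction, $\otimes'$ is a bijection, $p'(\tau(t))=\tau(p(t))$,
$H'_c=\bar\tau(H_c)$, and $F'(\tau(t))=F(t)$. So the axioms of a form carry
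over and $\tau$ is an order isomorphism. This gives (a). Hence each $U'_i$ is
defined on $\ZZ'$ and has the same range as $U_i$, which gives (b). Each
$\tau_*Z=\bar\tau(Z)$ is a play, so $\ZZ^\theta=\ZZ$ and the tuple in (c)
satisfies [g1]--[g4]. Its component maps are bijections, so
Theorem~\ref{iso} applies.
\end{proof}

\subsection{Choice-sequence games}

A game is a \emph{choice-sequence game} if its nodes are finite sequences, the
empty sequence is a node, and $t\otimes c=t\oplus(c)$ whenever the left side is
defined. These games form the full subcategory \ct{CsqG}.

\begin{theorem}\label{seq}
Every game $\Gamma$ is isomorphic to a choice-sequence game. Specifically,
$\sigma$ is injective, the conclusions of Lemma~\ref{rename} hold for
$\tau=\sigma$, and $\Gamma^\sigma$ is a choice-sequence game.
\end{theorem}

\begin{proof}
If $\sigma(t)=(c_1,\dots,c_n)$, then
$t=(\cdots(t^o\otimes c_1)\cdots)\otimes c_n$. So $\sigma$ is injective and
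Lemma~\ref{rename} applies. Since $\sigma(t^o)$ is empty, \eqref{rec} shows
that $\Gamma^\sigma$ is a choice-sequence game.
\end{proof}

\subsection{Choice-set games}

A game is a \emph{choice-set game} if its nodes are finite sets, the empty set
is a node, and $t\otimes c=t\cup\{c\}$ whenever the left side is defined. These
games form the full subcategory \ct{CsetG}.

\begin{proposition}\label{range}
A game has no-absentmindedness iff $R$ is injective.
\end{proposition}

\begin{proof}
Assume no-absentmindedness. It suffices to show that $R(s)\subseteq R(t)$
implies $s\preccurlyeq t$. Use induction on the stage of $s$, the case $s=t^o$
being clear. Let $s=r\otimes c$. Then $R(r)\subseteq R(t)$, so
$r\preccurlyeq t$ by induction. Also $c\in R(t)$, so
$u\otimes c\preccurlyeq t$ for some $u\in H_c$. Now $r$ and $u$ both lie in the
chain $\dn\{t\}$ and in the information set $H_c$. Hence $r=u$, and
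$s=u\otimes c\preccurlyeq t$.

Conversely, suppose $s\prec t$ share an information set. Take $c$ with
$s\otimes c\preccurlyeq t$. Then $c\in R(t)$ and $c\in F(s)=F(t)$. So the
distinct nodes $t$ and $t\otimes c$ have the same image under $R$.
\end{proof}

\begin{theorem}\label{set}
Every game $\Gamma$ with no-absentmindedness is isomorphic to a choice-set
game. Specifically, the conclusions of Lemma~\ref{rename} hold for $\tau=R$,
and $\Gamma^R$ is a choice-set game. If $\Gamma$ is also a choice-sequence
game, then $R(t)$ is the range of the sequence $t$.
\end{theorem}

\begin{proof}
By Proposition~\ref{range}, Lemma~\ref{rename} applies. Since $R(t^o)$ is
empty, \eqref{rec} shows that $\Gamma^R$ is a choice-set game. In a
choice-sequence game, every nonroot node is nonempty, so the root is the empty
sequence. Then $\sigma(t)=t$ by \eqref{rec} and induction, which gives the last
claim.
\end{proof}

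The last claim shows that, for choice-sequence games, $\Gamma^R$ is exactly the
game constructed in SG Theorem 4.8.

For full subcategories of \ct{NCG}, write $\ct{A}\ieq\ct{B}$ if each object of
either one is isomorphic to an object of the other. Let the subscript
$\tilde{\mathbf a}$ select the games with no-absentmindedness. The following
gathers SG Corollaries 4.6, 4.7, and 4.9.

\begin{corollary}
$\ct{NCG}\ieq\ct{CsqG}$, and
$\ct{NCG}_{\tilde{\mathbf a}}\ieq\ct{CsqG}_{\tilde{\mathbf a}}\ieq\ct{CsetG}$.
\end{corollary}

\begin{proof}
Theorem~\ref{seq} gives the first equivalence and, with
Proposition~\ref{invariant}(a), the second. Given Theorem~\ref{set}, the third
requires only that choice-set games have no-absentmindedness. In such a game
the root is the empty set, since all other nodes are nonempty. So $R(t)=t$ by
\eqref{rec} and induction, and Proposition~\ref{range} applies.
\end{proof}

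\appendix

\section{For \ct{Tree}}\label{aA}

Say that a node $t$ \emph{extends} a nonempty chain $A$ if $a\prec t$ for all
$a\in A$. Call $A$ \emph{extendable} if some node extends it.

\begin{lemma}\label{chain}
Let $A$ be a nonempty chain in a tree.
\begin{itemize}
\item[(a)] $\dn A$ is a chain, and it is a play iff $A$ is not extendable.
\item[(b)] $A$ is extendable iff $A$ is finite and $\max A\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Any two nodes of $\dn A$ lie in the chain $\dn\{a\}$ for a single $a\in A$,
so $\dn A$ is a chain. It fails to be maximal iff some $t\notin\dn A$ is
comparable with all its nodes. Such a $t$ extends $A$, because
$t\preccurlyeq a$ is excluded for $a\in A$. Conversely, a node which extends
$A$ strictly succeeds every node of $\dn A$, and so is such a $t$.

(b) If $t$ extends $A$, then $A$ lies in the finite set $\dn\{t\}$ and
$\max A\prec t$. Conversely, if $\max A=p(t)$, then $t$ extends $A$.
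\end{proof}

A play $Z$ is nonempty and is contained in the chain $\dn Z$. Hence $\dn Z=Z$
by maximality.

\begin{pfof}{Proposition~\ref{plays}}\label{plays-p}
(a) Iterating $p'$ from $\tau(t)$ runs through
$\tau(t),\tau(p(t)),\dots,\tau(t^o)$, and then through $P'(\tau(t^o))$. So
$\dn\{\tau(t)\}=\bar\tau(\dn\{t\})\cup P'(\tau(t^o))$. Take the union over
$t\in Z$, and use $\dn Z=Z$.

(b) By \eqref{mono}, $\tau$ is an order isomorphism from $Z$ onto the chain
$\bar\tau(Z)$. So Lemma~\ref{chain}(b) shows that
\begin{equation}\label{ext}
Z\in\ZZ^\theta\quad\text{iff}\quad\bar\tau(Z)\text{ is not extendable}.
\end{equation}
Now apply Lemma~\ref{chain}(a).

(c) Since $\tau'$ is monotone, $\dn\bar\tau'(\dn B)=\dn\bar\tau'(B)$ for any
$B\subseteq T'$. Take $B=\bar\tau(Z)$.

(d) If $t'$ extends $\bar\tau(Z)$, then $\tau'(t')$ extends
$\bar\tau'(\bar\tau(Z))$ by \eqref{mono}. So \eqref{ext} gives
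$\ZZ^{\theta'\circ\theta}\subseteq\ZZ^\theta$. For $Z\in\ZZ^\theta$, the set
$\tau_*Z$ is a play by (b). Then by (b) and (c), the conditions
$Z\in\ZZ^{\theta'\circ\theta}$ and $\tau_*Z\in\ZZ'^{\,\theta'}$ both say that
$\tau'_*\tau_*Z$ is a play.
\end{pfof}

\section{For \ct{NCF}}\label{aB}

\begin{lemma}\label{formiso}
A form morphism $[\Phi,\Phi',\iota,\tau,\delta]$ is an isomorphism iff $\iota$,
$\tau$, and $\delta$ are bijections. Its inverse is then
$[\Phi',\Phi,\iota^{-1},\tau^{-1},\delta^{-1}]$.
\end{lemma}

\begin{proof}
Composition is componentwise. So it suffices to assume bijectivity and check
[f2] and [f3] for the inverse maps. Since $\tau$ is onto and sends nonroot
nodes to nonroot nodes, $\tau(t^o)=t'^{o}$. Thus any node $t'\otimes'c'$ is the
image of a nonroot node $t\otimes c$, and so equals
$\tau(t)\otimes'\delta(c)$. As $\otimes'$ is injective, $t'=\tau(t)$ and
$c'=\delta(c)$. This is [f2] for the inverse maps. For [f3], suppose
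$\delta(c)\in C'_{\iota(i)}$, and take $j$ with $c\in C_j$. Then
$\delta(c)\in C'_{\iota(j)}$, so $\iota(j)=\iota(i)$ and $c\in C_i$.
\end{proof}

The next lemma is used only for Nash-equilibria.

\begin{lemma}\label{outcome}
For a grand strategy $S$, the set $N=\{t\mid R(t)\subseteq S\}$ is the unique
play $Z$ such that $q(t)\in S$ for all $t\in Z\setminus\{t^o\}$.
\end{lemma}

\begin{proof}
$N$ contains the root, and $t\otimes c\in N$ iff $t\in N$ and $c\in S$. So
$N=\dn N$, and each decision node in $N$ has exactly one immediate successor in
$N$. Hence $N$ is the chain traced from the root by following these successors.
It is infinite or ends outside $X$, so it is a play by Lemma~\ref{chain}, and
it has the stated property. Any play $Z=\dn Z$ with that property lies within
$N$, and therefore equals $N$.
\end{proof}

\section{For \ct{NCG}}\label{aC}

\begin{pfof}{Theorem~\ref{cat}}\label{cat-p}
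For $\id_\Gamma$, each play satisfies $(\id_T)_*Z=\dn Z=Z$. So all plays are
end-preserved by Proposition~\ref{plays}(b), and [g1]--[g4] hold.

For $\gamma'\circ\gamma$, [g1] holds because form morphisms compose. Take
$i\in I$ and $Z\in\ZZ^{\theta'\circ\theta}$. By Proposition~\ref{plays}(d),
$Z\in\ZZ^\theta$ and $\tau_*Z\in\ZZ'^{\,\theta'}$. So $\beta_i(U_i(Z))$ is
defined and equals $U'_{\iota(i)}(\tau_*Z)$, which lies in the domain of
$\beta'_{\iota(i)}$. By [g4] for $\gamma'$ and Proposition~\ref{plays}(c),
\[
\beta'_{\iota(i)}(\beta_i(U_i(Z)))
=U''_{\iota'\circ\iota(i)}(\tau'_*\tau_*Z)
=U''_{\iota'\circ\iota(i)}((\tau'\circ\tau)_*Z).
\]
Thus $\beta''_i$ is well-defined and satisfies [g2] and [g4]. It satisfies [g3]
because $\beta_i$ and $\beta'_{\iota(i)}$ do.

Finally, the two sides of a unit law or of the associative law are morphisms
with the same source, target, and maps of players, nodes, and choices. They are
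equal by Lemma~\ref{unique}.
\end{pfof}

\begin{pfof}{Theorem~\ref{iso}}\label{iso-p}
The claim about $\mathsf F(\gamma)$ is Lemma~\ref{formiso}. Each of (a)--(c)
implies that $\iota$, $\tau$, and $\delta$ are bijections, so assume this
throughout. By Lemma~\ref{formiso} and \eqref{mono}, $\tau$ is an order
isomorphism. Hence $\tau_*Z=\bar\tau(Z)$ defines a bijection from $\ZZ$ onto
$\ZZ'$, whose inverse is $(\tau^{-1})_*$. In particular, all plays are
end-preserved in both directions, and [g4] reads
\begin{equation}\label{util}
\beta_i(U_i(Z))=U'_{\iota(i)}(\bar\tau(Z))\quad\text{for all }Z\in\ZZ.
\end{equation}
So $\beta_i$ maps $\bar U_i(\ZZ)$ \emph{onto} $\bar U'_{\iota(i)}(\ZZ')$. Being
weakly increasing, it is therefore bijective iff it is injective iff it is
strictly increasing. Thus (b) and (c) are equivalent.

Assume (a). By the definition of composition, the equation
$\gamma^{-1}\circ\gamma=\id_\Gamma$ gives each $\beta_i$ a left inverse. So
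each $\beta_i$ is injective, and (b) follows.

Assume (b). The tuple on the right of \eqref{inv} satisfies [g1] by
Lemma~\ref{formiso}. It satisfies [g2] and [g3] because each $\beta_i$ is an
increasing bijection between the full ranges of the utility functions. It
satisfies [g4] by applying $\beta_i^{-1}$ to \eqref{util}. Its two composites
with $\gamma$ are identities on players, nodes, and choices, and so are
identity morphisms by Lemma~\ref{unique}. This proves (a) and \eqref{inv}.
\end{pfof}

\begin{pfof}{Proposition~\ref{invariant}}\label{invariant-p}
The maps $\iota,\tau,\delta$ and their inverses satisfy [f2] and [f3]. Hence
$\tau$ is an order isomorphism, and
\begin{gather*}
H'_{\delta(c)}=\bar\tau(H_c),\qquad C'_{\iota(i)}=\bar\delta(C_i),\\
F'(\tau(t))=\bar\delta(F(t)),\qquad R'(\tau(t))=\bar\delta(R(t)).
\end{gather*}
The first equation gives (a). The others show that $\bar\delta$ matches grand
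strategies bijectively with grand strategies, matches strategies of $i$
bijectively with strategies of $\iota(i)$, and satisfies
$\zeta'(\bar\delta(S))=\bar\tau(\zeta(S))$. By \eqref{util},
\[
U'_{\iota(i)}(\zeta'(\bar\delta(S)))=\beta_i(U_i(\zeta(S)))
\]
for every grand strategy $S$. Also, $\bar\delta$ sends
$(S\setminus C_i)\cup S_i$ to
$(\bar\delta(S)\setminus C'_{\iota(i)})\cup\bar\delta(S_i)$. Since $\beta_i$ is
strictly increasing, each Nash inequality in $\Gamma$ is equivalent to the
matching one in $\Gamma'$. This gives (b).
\end{pfof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Davey, B. A., and H. A. Priestley} (2002): \emph{Introduction to
Lattices and Order}, 2nd ed. Cambridge University Press.

\textsc{Duzi, M., P. Szeptycki, and W. Tholen} (2024): ``Infinitely Ludic
Categories,'' arXiv:2401.03484.

\textsc{Kline, J. J., and S. Luckraz} (2016): ``Equivalence between Graph-Based
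and Sequence-Based Extensive Form Games,'' \emph{Economic Theory Bulletin}, 4,
85--94.

\textsc{Osborne, M. J., and A. Rubinstein} (1994): \emph{A Course in Game
Theory}. MIT Press.

\textsc{Piccione, M., and A. Rubinstein} (1997): ``On the Interpretation of
Decision Problems with Imperfect Recall,'' \emph{Games and Economic Behavior},
20, 3--24.

\textsc{Streufert, P. A.} (2015): ``Specifying Nodes as Sets of Choices,''
University of Western Ontario, Department of Economics Research Report 2015-1.

\textsc{Streufert, P. A.} (2018) [SP]: ``The Category of Node-and-Choice
Preforms for Extensive-Form Games,'' \emph{Studia Logica}, 106, 1001--1064.

\textsc{Streufert, P. A.} (2019): ``Equivalences among Five Game
Specifications, Including a New Specification Whose Nodes Are Sets of Past
Choices,'' \emph{International Journal of Game Theory}, 48, 1--32.

\textsc{Streufert, P. A.} (2020a) [SF]: ``The Category of Node-and-Choice
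Forms, with Subcategories for Choice-Sequence Forms and Choice-Set Forms,''
preprint at arXiv:1904.12085.

\textsc{Streufert, P. A.} (2020b) [SG]: ``The Category of Node-and-Choice
Extensive-Form Games,'' arXiv:2004.11196.

\textsc{Streufert, P. A.} (2021): ``A Category for Extensive-Form Games,''
arXiv:2105.11398. Revised September 2026 as ``The Category \textbf{Gm} for
Extensive-Form Games.''
\par}

\end{document}
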